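# A Noise Threshold for Learning Causal States in Environments with a Neutral Direction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Denoising methods for reinforcement learning (RL) try to learn the clean reward and value of a causal state from Gaussian-perturbed observations. With independent states, this is possible only at a logarithmic rate. One may hope that deterministic physics restores a polynomial rate, since later observations measure the same state again. We show that this hope fails for a broad class of environments with a neutral direction, such as a heading or the position along a flow. At every noise level $\sigma>0$, under every exploration policy, and even with known dynamics, the error after $n$ steps is at least an inverse power of $\log n$. For headings driven by the doubling map through an arbitrary Lipschitz coupling, we determine the minimax risk up to constants in the exponent. It is $n^{-\Theta(1)}$ if a change of coordinates removes the coupling, and $\exp(-\Theta(\min\{\log n,\ \sigma^{-2}+\log\log n\}))$ otherwise. In the second case, a polynomial rate is possible exactly when $\sigma^2=O(1/\log n)$.

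## I. Introduction

An agent in a perturbed and partially observable Markov decision process (P²OMDP) sees its state only through a noisy sensor. The CaDiff framework of Li et al. [1] learns a denoised causal state and reward, passes them to an RL algorithm, and states an error bound that is polynomial in the sample size. The question behind it is how much perturbation such a guarantee can tolerate.

*Stochastic environments* tolerate little. If successive states are independent, learning the reward is regression with Gaussian errors in the covariates, whose minimax rate is logarithmic [2].

*Deterministic environments* look more promising, and they are closer to the physics simulators on which denoising is tested. If a coordinate doubles at every step, its $j$th binary digit becomes its leading digit $j$ steps later, so the trajectory magnifies what the sensor blurs. Lalley and Nobel [4] proved that Gaussian noise still prevents recovery of the individual states of such chaotic systems. They asked whether estimation remains possible when noise removal is not.

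*Neutral directions* are present in most physical systems. A displacement of a robot's heading neither grows nor shrinks, and the same holds for a displacement along an orbit of an autonomous flow. We show that one such direction can cancel the benefit of determinism.

The mechanism is as follows. Gaussian noise occasionally makes two short episodes of the chaotic coordinate indistinguishable. The two episodes leave the neutral coordinate at slightly different places, and we call the difference a *slip*. A slip of size $\varrho$ takes about $\varrho^{-2}$ steps to detect. In the environments we study, a new one occurs about every $\varrho^{-\kappa}$ steps with $\kappa<2$. Small slips therefore accumulate faster than any observer can correct them.

### A. Contribution

**Lower Bound:** We prove a logarithmic lower bound for controlled heading models and for suspension flows. It holds at the given environment, for every sensor that is analytic along the neutral direction, and for every adaptive policy. In heading models it also applies to the clean value function and the clean optimal policy.

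**Scope:** We verify the slip condition for a class of nonlinear drivers, both deterministic and randomly kicked. It holds for every Lipschitz coupling that does not satisfy an explicit cohomological equation.

**Classification:** For the doubling map we give matching upper bounds, jointly in $n$ and $\sigma$. An arbitrarily weak causal edge into the heading changes the rate from polynomial to logarithmic, unless a change of coordinates removes that edge.

The constants in the exponents are not sharp, and for flows we prove only the lower bound. The bounds concern the clean environment. They do not say that acting well from perturbed observations is hard.

### B. Related Work

*1) Learning from perturbed data:* Deconvolution of hidden Markov chains is studied in [7], [8], and generative learning from noisy measurements in [9]. Sample-efficient partially observable RL [10] competes with observation-based policies, which is a different goal.

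*2) Noisy dynamical systems:* The closest work is [3], [4]. It shows that small bounded noise can be removed from expansive systems, whereas homoclinic pairs prevent the removal of Gaussian noise. We use both ideas. Their obstruction does not by itself prevent polynomial learning, as Theorem 3 shows. Consistency of parametric maximum likelihood is proved in [6]; see [5] for a survey. We know of no earlier logarithmic lower bound for a fixed, known deterministic system.

*3) Cohomology and mixing:* The slip is the temporal-distance function used in the study of flows and group extensions [12]. The alternative in Theorem 2 is a standard argument of Livšic type [11]. Our contribution is to turn slips into indistinguishability of entire adaptive transcripts.

## II. Preliminaries and Problem Formulation

### A. Kernels and Testing

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(v)=\exp(2\pi iv)$. The constants $c,C,C_1,\dots$ depend on the environment and the sensor, but not on $n$, $\sigma$, or the policy.

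A *kernel* extends a transcript of observations, rewards, and actions by some further steps. We allow complex kernels. Let $\|K\|$ be the supremum, over past transcripts, of the total variation norm of $K$, so that $\|KK'\|\le\|K\|\|K'\|$. The *overlap* of two probability laws is $\int\min(dP,dQ)$. We use three standard facts.

- **(F1)** The Gaussian density with covariance $\sigma^2I$ and complex mean $\mu$ has $L^1$ norm $\exp(|\mathrm{Im}\,\mu|^2/2\sigma^2)$.
- **(F2)** The overlap of $P$ and $Q$ is at least $\frac12\exp(-\mathrm{KL}(P\|Q))$ [13, Lemma 2.6].
- **(F3)** Suppose that every output has nonnegative losses under two hypotheses whose sum is at least $\epsilon$. Then the larger expected loss is at least $\epsilon/2$ times the overlap (Le Cam).

### B. Environments with a Neutral Direction

Let $w=(w_j)_{j\in\mathbb Z}$ be independent uniform symbols in $\{0,\dots,m-1\}$, and let $T$ be the shift. Fix $\theta\in(0,1)$. A function of $w$ is *Hölder* if it changes by at most $C\theta^j$ whenever the symbols with index in $(-j,j)$ are unchanged.

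The symbols drive a coordinate $x_t$, which we call the *gait*. Given contractions $f_0,\dots,f_{m-1}$ with attractor $\mathcal X$, the two main examples are
$$x_t=f_{w_t}(x_{t+1})\quad\text{(expanding)},\qquad x_t=f_{w_t}(x_{t-1})\quad\text{(damped)}.$$
When the $f_v$ are the inverse branches of an expanding map, the first is a deterministic orbit with a random initial point. The second is a stable system with hidden kicks.

Let $\varphi$ be a real Hölder function of $w$, for example a Lipschitz function of the gait.

**Model A (heading).** The state is $s_t=(T^tw,u_t)$, where $u_0=0$ and
$$u_{t+1}=u_t+a_t+\varphi(T^tw)\in\mathbb T .$$
The agent chooses $a_t\in\mathbb T$. The neutral shift is $\Phi^v(w,u)=(w,u+v)$.

**Model B (flow).** Here $\varphi\ge1$, and the states are pairs $(w,h)$ with $0\le h<\varphi(w)$. The flow $\Phi^v$ raises $h$ at unit speed, with $(w,\varphi(w))$ identified with $(Tw,0)$. There are no actions, and $s_t=\Phi^t(w,0)$.

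In both models the agent receives
$$o_t=F(s_t)+\sigma Z_t,\qquad y_t\sim\mathrm{Bernoulli}(r(s_t)),$$
where the $Z_t$ are independent standard Gaussian vectors. Everything is known except the reward function $r$.

**Assumption 1 (sensor).** For each state $s$, the map $v\mapsto F(\Phi^vs)$ extends holomorphically to $|v|\le c$ with modulus at most $C$. Also, $w\mapsto F(\Phi^v(w,0))$ is Hölder, uniformly for real $v$ in bounded sets.

The sensor may be partial or injective. Analyticity along orbits holds when an analytic sensor observes an analytic differential equation on a compact invariant set.

Let $\mu$ be the law of $w$ times Lebesgue measure in $u$ or $h$, normalized. For a reward class $\mathcal R$, define
$$R_n(\sigma)=\inf_{\text{policy},\,\hat r}\ \sup_{r\in\mathcal R}\ \mathbb E\|\hat r-r\|_{L^2(\mu)},$$
where the agent interacts for $n$ steps. In Model A, we require only that $\mathcal R$ contain the 1-Lipschitz $[0,1]$-valued functions of $u$. In Model B, it must contain those of $h$ that equal $1/2$ outside $[1/8,7/8]$.

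**The torus model.** This is Model A with
$$x_{t+1}=2x_t,\qquad u_{t+1}=u_t+a_t+\varphi(x_t),\qquad F=(e(x),e(u))\in\mathbb C^2 .$$
Here $x_0$ is uniform on $\mathbb T$, $\varphi:\mathbb T\to\mathbb R$ is Lipschitz, and $\mathcal R$ is the set of 1-Lipschitz functions $\mathbb T^2\to[0,1]$. We call $\varphi$ *removable* if
$$\varphi(x)=\Gamma(2x)-\Gamma(x)+c_\varphi \tag{1}$$
for some Lipschitz $\Gamma:\mathbb T\to\mathbb R$ and constant $c_\varphi$. In that case the gait has no effect on the coordinate $v=u-\Gamma(x)$.

### C. Slips

**Definition 1.** Let $B,B'$ be distinct words of length $N$, and let $w^B$ be $w$ with $B$ written at the indices $0,\dots,N-1$. The *slip* is
$$\Delta(w)=\sum_{j\in\mathbb Z}\big[\varphi(T^jw^{B'})-\varphi(T^jw^{B})\big].$$

The series converges geometrically. Replacing $B$ by $B'$ changes the gait only briefly, but it permanently displaces the neutral coordinate by $\Delta$ in Model A and by $-\Delta$ in Model B.

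## III. Algorithm Design

The upper bounds for the torus model come from one regression with three ways to denoise. Write $o_t=(o_t^x,o_t^u)$ and measure $\arg$ in turns. Put $z^{[j]}=z^j$ for $j\ge0$ and $z^{[j]}=\bar z^{|j|}$ for $j<0$.

> **Algorithm 1**
> 1. Play independent uniform actions for $n$ steps, and set $n'=\lfloor n/2\rfloor$.
> 2. For $1\le t\le n'$ and $|j|,|k|\le K$, form a proxy $Y_t^{jk}$ for $e(jx_t+ku_t)$.
> 3. Set $\hat c_{jk}=\frac1{n'}\sum_ty_t\overline{Y_t^{jk}}$.
> 4. Return the real part of $\sum_{j,k}\hat c_{jk}\,e(jx+ku)$.

*(a) Direct proxy.* Take $Y_t^{jk}=(o_t^x)^{[j]}(o_t^u)^{[k]}$.

*(b) Tracking proxy.* Fix a window length $J$. Start from $\hat x_{t+2J}=\arg o^x_{t+2J}$. Going backward, let $\hat x_{t+i}$ be the preimage of $\hat x_{t+i+1}$ nearest to $\arg o^x_{t+i}$. Put
$$\hat u_t=\arg\sum_{i<J}o^u_{t+i}\,e\Big(-\sum_{i'<i}\big(a_{t+i'}+\varphi(\hat x_{t+i'})\big)\Big),$$
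and take $Y_t^{jk}=e(j\hat x_t+k\hat u_t)$.

*(c) Decoupled proxy.* If (1) holds, run the algorithm in the coordinates $(x,v)$. Then $v_t=v_0+b_t$, where $b_t=tc_\varphi+\sum_{i<t}a_i$ is known. Choose $j_0$ with $c_*=\int e(\Gamma(x)-j_0x)\,dx\ne0$, and set
$$\hat v_0=\arg\Big(c_*^{-1}\sum_{t=1}^{n'}o_t^u(o_t^x)^{[-j_0]}e(-b_t)\Big).$$
For $j=\sum_i\epsilon_i2^i\ge0$ in binary, take $Y_t^{jk}=e(k(\hat v_0+b_t))\prod_i(o^x_{t+i})^{\epsilon_i}$. For negative $j$, use the digits of $|j|$ and conjugate the product.

## IV. Theoretical Guarantee

**Assumption 2 (small slips).** There are words $B,B'$ and constants $c_0\in(0,1)$ and $\kappa\in(0,2)$ such that
$$\mathbb P(c_0\varrho\le|\Delta|\le\varrho)\ge c_0\varrho^\kappa\qquad\text{for all }0<\varrho\le c_0 .$$

Throughout, let
$$E_n(\sigma)=\min\{\log n,\ \sigma^{-2}+\log\log n\}.$$

*Step 1: Small slips hide the reward.*

**Theorem 1 (Logarithmic barrier).** *In Model A or B under Assumptions 1 and 2, for all $n\ge n_0$ and $\sigma\in(0,1]$,*
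$$R_n(\sigma)\ge\exp(-CE_n(\sigma)).$$
*In particular, $R_n(\sigma)\ge c_\sigma(\log n)^{-C}$ for every fixed $\sigma>0$.*

*Proof:* See Appendix B, which uses the lemma in Appendix A. The case $\sigma>1$ follows by adding noise. ∎

The proof constructs smooth rewards $r_+$ and $r_-=1-r_+$ whose transcripts have overlap at least $1/2$ under every policy. In Model A they are
$$r_\pm=\tfrac12\pm\tfrac A2\cos(2\pi ku),\qquad A\ge \exp(-CE_n(\sigma)).$$
Taking $A$ smaller in the proof gives the same result over a Hölder ball of any order.

**Corollary 1 (Clean values and policies).** *In Model A under the same assumptions, fix a discount $\gamma\in(0,1)$. In the worst case over $\mathcal R$, any learned policy for the clean, fully observed environment has expected suboptimality at least $\frac{\gamma}{1-\gamma}\exp(-CE_n(\sigma))$. The same bound holds for estimating the clean value of the policy that steers the heading to $0$.*

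*Proof:* Since $r_++r_-=1$, the two values of any policy sum to $1/(1-\gamma)$. A clean controller can set $ku_t$ to $0$ or to $1/2$ for all $t\ge1$. Hence the two optimal values sum to $(1+\gamma A)/(1-\gamma)$, and the two suboptimalities sum to $\gamma A/(1-\gamma)$. The two values of the steering policy differ by $A/(1-\gamma)$. Apply (F3). ∎

*Step 2: Small slips are typical.*

**Theorem 2 (Slip alternative).** *Let $f_0,\dots,f_{m-1}$ be $\lambda$-Lipschitz with $m\lambda^2<1$, and let their attractor $\mathcal X$ be connected. Let the gait be expanding or damped, and let $\varphi$ be a Lipschitz function of it. Then either Assumption 2 holds with $\kappa=\log m/\log(1/\lambda)$, or there are a Lipschitz $\Gamma$ and constants $c_v$ with*
$$\varphi(f_vy)=\Gamma(y)-\Gamma(f_vy)+c_v\qquad\text{for all }v\text{ and all }y\in\mathcal X. \tag{2}$$
*In the torus model, Assumption 2 holds with $\kappa=1$ unless $\varphi$ is removable.*

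*Proof:* See Appendix C. ∎

Equation (1) forces $\varphi(1/3)+\varphi(2/3)=2\varphi(0)$, so the removable couplings lie in a closed hyperplane. For example, $\varphi=\epsilon\cos2\pi x$ is not removable for any $\epsilon\neq0$. Likewise, Theorem 1 applies to the suspension of Smale's solenoid with return time $2+\cos2\pi x$, which is a uniformly hyperbolic flow.

*Step 3: Upper bounds.*

**Theorem 3 (Error of Algorithm 1).** *In the torus model, for $n\ge n_0$, $\sigma\in(0,1]$, and suitable $K$ and $J$, the worst-case risk of Algorithm 1 is at most*

- *$C(\log n)^{-1/2}$ with proxy (a);*
- *$C\exp(-c\min\{\log n,\sigma^{-2}\})$ with proxy (b);*
- *$Cn^{-1/7}$ with proxy (c), when $\varphi$ is removable.*

*Proof:* See Appendix D. ∎

*Step 4: The noise threshold.*

**Theorem 4 (Classification).** *In the torus model, for every Lipschitz $\varphi$, uniformly over $n\ge n_0$ and $\sigma\in(0,1]$,*
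$$\log\frac1{R_n(\sigma)}\asymp\begin{cases}\log n,&\varphi\text{ removable},\\[2pt] \min\{\log n,\ \sigma^{-2}+\log\log n\},&\text{otherwise}.\end{cases}$$
*In the second case, $R_n(\sigma_n)=n^{-\Omega(1)}$ if and only if $\sigma_n^2=O(1/\log n)$.*

*Proof:* The bound $R_n\ge n^{-C}$ holds for every $\varphi$, by the first paragraph of Appendix B. Together with proxy (c), this settles the removable case. Otherwise, Theorems 1 and 2 give the lower bound on $R_n$. The smaller of the bounds for proxies (a) and (b) is at most their geometric mean, which is at most $C\exp(-cE_n(\sigma))$. The factor $C$ is absorbed because $E_n\ge\log\log n$. ∎

Averaging $N_0$ independent looks at each state divides $\sigma^2$ by $N_0$. So at a fixed sensor noise and a non-removable coupling, a polynomial rate needs order $\log n$ looks per step, and that many suffice.

## V. Conclusion

Determinism, known dynamics, and an injective sensor do not together guarantee that causal-state rewards can be learned at a polynomial rate. A neutral coordinate that accumulates small slips restores a logarithmic barrier at every noise level. In the torus model, this happens exactly when the edge from the gait to the heading cannot be removed. It remains open whether slips rarer than Assumption 2 allows lead to a transition at a positive, constant noise level.

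## Appendix

### A. A Lemma on Hidden Coins

Fix positive integers $L,\ell,k$ and reals $\delta,\beta\in(0,1)$ and $\varrho>0$, with $\ell\beta\ge L$. Put $R=1+8/\beta$ and $D_*=4\ell R\varrho$. Let $\Delta_1,\dots,\Delta_{2\ell}$ be i.i.d. with $|\Delta_i|\le2\varrho$ and
$$\tfrac\delta4\,\mathbb E\sin^2(\pi jk\Delta_1)\ge\beta\qquad(1\le j\le L). \tag{3}$$
Let $\xi_1,\dots,\xi_{2\ell}$ be independent fair bits, and put $D_i=\sum_{i'\le i}\xi_{i'}\Delta_{i'}$. Consider the laws
$$P_\pm=\mathbb E\big[K_0\,Q_1(\xi_1,D_0)K_1(D_1)\cdots Q_{2\ell}(\xi_{2\ell},D_{2\ell-1})K_{2\ell}(D_{2\ell})\big]. \tag{4}$$
The kernel $K_\ell$ has a second argument $\Theta$, equal to $kD_\ell$ in $P_+$ and to $kD_\ell+1/2$ in $P_-$. All kernels are probability kernels at real arguments. They may be random and dependent on the $\Delta_i$, but $\xi$ is independent of the kernels and the $\Delta_i$ jointly.

**Lemma 1.** *Suppose the following.*

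1. *Each $Q_i(\xi_i,D)$ is holomorphic on $|D|\le D_*$, and $\|Q_i(\xi_i,D)-Q_i(\xi_i,0)\|\le\beta/8$ there. For every past, $Q_i(0,0)$ and $Q_i(1,0)$ have overlap at least $\delta$.*
2. *The kernels $K_1,\dots,K_{2\ell-1}$ are holomorphic on the same disc. The product of their supremum norms, over the disc and real $\Theta$, is at most $2$. Also, $K_\ell$ is a trigonometric polynomial of degree at most $L$ in $\Theta$.*
3. *The kernel $K_{2\ell}$ is 1-periodic and $\Lambda$-Lipschitz on $\mathbb R$.*

*Then $\|P_+-P_-\|\le C(\Lambda e^{-L/8}+Le^{-L/4})$.*

*Proof:* Replace $K_{2\ell}$ by its Fejér mean of order $\Omega=\lceil e^{L/4}\rceil$. This costs at most $C\Lambda\Omega^{-1/2}$. The Fejér mean has the form $\sum_{|\omega|\le\Omega}K_{2\ell,\omega}e(\omega D)$ with $\|K_{2\ell,\omega}\|\le1$.

Expand also $K_\ell(D,\Theta)=\sum_{|j|\le L}K_{\ell,j}(D)e(j\Theta)$. Each coefficient has norm at most $\sup_\Theta\|K_\ell(D,\Theta)\|$. Only odd $j$ contribute to $P_+-P_-$. There are $O(L\Omega)$ pairs $(j,\omega)$, so it suffices to bound the contribution of each by $Ce^{-L/2}$.

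Fix a pair with $j\neq0$. Let $\vartheta_i=(jk+\omega)\Delta_i$ for $i\le\ell$ and $\vartheta_i=\omega\Delta_i$ for $i>\ell$. Put $\zeta_i=e(\vartheta_i)$, so that
$$e(jkD_\ell+\omega D_{2\ell})=\prod_i\zeta_i^{\xi_i}.$$
Condition on everything except $\xi$.

Each bit acts both locally, through $Q_i$, and permanently, through the later displacements. To separate these effects, let $U(\xi;z)$ be the product in (4), with $K_{\ell,j}$ and $K_{2\ell,\omega}$ inserted and each $D_i$ replaced by $\sum_{i'\le i}z_{i'}\Delta_{i'}$. It is holomorphic on the polydisc $|z_i|\le R$. We must bound
$$V=\mathbb E_\xi\Big[\prod_i\zeta_i^{\xi_i}\,U(\xi;\xi)\Big].$$

For $S\subseteq\{1,\dots,2\ell\}$, write $\partial_SU=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}U(\mathbf 1_{S'})$ for the mixed difference in $z$. Multilinear interpolation on $\{0,1\}^{2\ell}$ gives
$$V=\sum_S\partial_SU_S,\qquad U_S(z)=\mathbb E_\xi\Big[\prod_i\zeta_i^{\xi_i}\prod_{i\in S}\xi_i\;U(\xi;z)\Big].$$

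For fixed $z$, the average over $\xi$ factorizes. For $i\in S$, it replaces $Q_i$ by $\zeta_iQ_i(1,\cdot)/2$, which has norm at most $1$. For $i\notin S$, it replaces $Q_i$ by $(Q_i(0,\cdot)+\zeta_iQ_i(1,\cdot))/2$. At displacement $0$, the common part of the two kernels is multiplied by $|1+\zeta_i|/2=|\cos\pi\vartheta_i|$. By hypothesis 1, the norm is therefore at most
$$q_i=1-\delta(1-|\cos\pi\vartheta_i|)+\beta/8 .$$
Hence $\|U_S(z)\|\le2\prod_{i\notin S}q_i$ on the polydisc.

Cauchy's formula gives $f(1)-f(0)=\frac1{2\pi i}\oint_{|z|=R}\frac{f(z)\,dz}{z(z-1)}$. So each difference costs a factor $1/(R-1)=\beta/8$. Summing over $S$,
$$\|V\|\le2\prod_i(q_i+\beta/8).$$

Now average over the independent $\Delta_i$. Put $\psi(\nu)=\mathbb E(1-|\cos\pi\nu\Delta_1|)$. The inequalities $1-|\cos a|\ge\frac12\sin^2a$ and $\sin^2a+\sin^2b\ge\frac12\sin^2(a-b)$, together with (3), give
$$\delta\big(\psi(jk+\omega)+\psi(\omega)\big)\ge\beta .$$
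Therefore $\mathbb E\|V\|\le2\exp(-\ell\beta+\ell\beta/2)\le2e^{-L/2}$. ∎

### B. Proof of Theorem 1

The two hypotheses are $r_\pm=\frac12\pm\frac A2g$, where
$$g=\cos2\pi ku\quad\text{(Model A)},\qquad g=\chi(h)\,e^{-L^2(h-1/2)^2}\cos2\pi kh\quad\text{(Model B)}.$$
Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[1/4,3/4]$ and to $0$ outside $[1/8,7/8]$. With $k=L=1$ and $A=1/(2n)$, the two transcripts can be coupled to agree with probability at least $1/2$. By (F3), $R_n\ge c/n$. This proves the theorem when $\sigma^{-2}>\log n$.

Assume from now on that $\sigma^{-2}\le\log n$. Call a quantity *negligible* if it is smaller than every power of $1/n$, uniformly in $\sigma$ and the policy.

*1) Parameters.* With a constant $C_1\ge1$ chosen in part 5, set
$$L=\lceil\log^2n\rceil,\qquad\delta=e^{-C_1/\sigma^2},\qquad\beta=\frac{c_0^2\delta}{256L^2},\qquad\ell=\lceil L/\beta\rceil,$$
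$$\varrho=\beta^{12/(2-\kappa)},\qquad k=\Big\lfloor\frac1{4L\varrho}\Big\rfloor,\qquad A=\varrho^3 .$$
Define $R$ and $D_*$ as in Appendix A. All these parameters and their inverses are at most polynomial in $n$. For large $n$, we have $r_\pm\in\mathcal R$ and
$$\|r_+-r_-\|_{L^2(\mu)}\ge cA/\sqrt L\ge\exp\big(-C(\sigma^{-2}+\log\log n)\big)\ge\exp(-2CE_n).$$
By (F3), it suffices to show that the two transcript laws have total variation distance $o(1)$.

Divide the nonnegative indices into consecutive *cells* of length $M=4L+N$. The middle $N$ symbols of a cell form its *block*. Let $\varphi_L(w)$ be $\varphi$ evaluated after setting all symbols outside $[-L,L]$ to $0$. The *slip of a cell* is the slip at its block, computed with $\varphi_L$. It depends only on the symbols of that cell outside the block, and it differs from the true slip by $O(L\theta^L)$.

A cell is a *coin* if its block is $B$ or $B'$ and its slip has modulus in $[c_0\varrho/2,\,2\varrho]$. Cells are coins independently, with some probability $p\ge c\varrho^\kappa$ by Assumption 2. Put
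$$H=\lceil4\ell/p\rceil,\qquad G=\big\lceil2(1+\|\varphi\|_\infty)(H+3)M\big\rceil .$$
Since $L^2$ and $\sigma^{-2}$ are at most $1/\beta$, we have $D_*\le C\beta^{-3}\varrho$ and $G\le C\beta^{-3}\varrho^{-\kappa}$. As $\varrho\le\beta^6$, it follows that
$$\frac{LGD_*^2}{\sigma^2}\le C\beta,\qquad D_*\Big(\frac{\sqrt M}\sigma+L^2\Big)\le C\beta^2,\qquad AG\le C\beta^3,\qquad M\varrho^2\le1. \tag{5}$$
Note that $\beta\to0$ as $n\to\infty$.

*2) Clusters of informative rewards.* Generate the rewards as follows. Each time is independently *informative* with probability $A$. At an informative time, $y_t$ has mean $(1\pm g(s_t))/2$. At any other time it is a fair bit. Extend the interaction by $G$ uninformative steps, which can be discarded afterward.

Group the informative times into *clusters*, starting a new cluster after every gap longer than $G$. Except with probability $A(G+1)+n(AG)^L=o(1)$, no informative time lies in $[0,G]$ and every cluster has at most $L$ members. Condition on such a set of informative times.

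We change the sign from $+$ to $-$ one cluster at a time. There are at most $n$ clusters, so it suffices to show that each change has a negligible effect. Fix a cluster with first and last times $t_-$ and $t_+$. Then $t_+-t_-\le LG$, and no other informative time lies in $[t_--G,\,t_++G]$.

*3) Selecting coins.* A cell whose first index is $j$ has *start time* $j$ in Model A, and $\sum_{0\le j'<j}\varphi_L(T^{j'}w)$ in Model B. The start time depends only on that cell and on earlier symbols.

Find the first cell that starts at or after $t_--G$. Among the next $H$ cells, select the first $\ell$ coins. Set their blocks to $B$. In the resulting sequence, find the first cell that starts at or after $t_++1$. Among the next $H$ cells, again select the first $\ell$ coins. By the choice of $G$, the first group lies in the gap before the cluster and the second in the gap after it.

Both searches end at stopping times, so the cells that follow them are i.i.d. By Chernoff's bound, the selection fails with probability at most $2e^{-\ell}$, which is negligible. Given success, the selected slips $\Delta_1,\dots,\Delta_{2\ell}$ are i.i.d.

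Let $\xi_i=1$ if the $i$th selected block is $B'$, and $\xi_i=0$ if it is $B$. Let $w^0$ be the sequence with all selected blocks set to $B$. Changing $\xi$ changes neither the selection nor the slips. Hence, given $w^0$ and the selection, $\xi$ is uniform. In Model B, replace each $\Delta_i$ by $-\Delta_i$.

For $1\le j\le L$ we have $|jk\Delta_i|\le1/2$. Thus
$$|\sin\pi jk\Delta_i|\ge2k|\Delta_i|\ge c_0/(8L),$$
and (3) holds.

*4) Factorization.* For a given action sequence, let $s_t^0$ be the trajectory driven by $w^0$. Let $s_t^i$ be the trajectory in which only the $i$th selected block is changed to $B'$. The *stretch* of coin $i$ is the set of times at which the current symbol index of $s^0_t$ lies in that coin's cell. It contains $O(M)$ times.

Up to negligible errors, the sensor mean and the reward mean at time $t$ are those of the following states:

- $s^0_t$ before stretch $1$;
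- $\Phi^{D_{i-1}}s_t^0$ during stretch $i$ if $\xi_i=0$, and $\Phi^{D_{i-1}}s_t^i$ if $\xi_i=1$;
- $\Phi^{D_i}s_t^0$ after stretch $i$ and before the next stretch, if there is one.

Indeed, every selected block other than the current one is at least $L$ indices away. Each earlier changed block has contributed its slip to the heading or the clock, and each later one has contributed nothing, up to a total error $O(\ell L\theta^L)$. The means are Hölder in the symbols and Lipschitz along $\Phi$, with constants $O(k)$. Since $\theta^L$ is negligible, a step-by-step coupling shows that using these states changes the transcript law negligibly. The coupling applies to adaptive policies, because equal transcripts give equal actions.

At an informative time in the cluster, and for real $|D|\le1/8$, we have, up to a negligible error,
$$g(\Phi^Ds_t^0)=b(D)\cos2\pi(\alpha+kD)$$
with $\alpha$ real. In Model A, $b=1$. In Model B, $b(D)=e^{-L^2(h+D-1/2)^2}$, where $h$ is the height of $s^0_t$. Near the floor and the roof, both sides are negligible.

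Use this expression in the cluster, and replace $kD$ inside the cosine by a free variable $\Theta$. Changing the sign of the cluster adds $1/2$ to $\Theta$. The two transcript laws now have the form (4). The $Q_i$ describe the stretches, the $K_i$ describe the remaining times, and $K_\ell$ contains the cluster. The action choices of the policy are part of these kernels.

*5) The hypotheses of Lemma 1.* By Assumption 1 and Cauchy's estimate, a small complex displacement $D$ gives the sensor mean an imaginary part $O(|D|)$. By (F1), each observation then contributes a factor at most $\exp(C|D|^2/\sigma^2)$ to the norm.

*Hypothesis 1.* The kernel $Q_i$ has bounded norm on $|D|\le c\sigma/\sqrt M$. The Schwarz lemma and (5) give, for $|D|\le D_*$,
$$\|Q_i(\xi_i,D)-Q_i(\xi_i,0)\|\le CD_*\sqrt M/\sigma\le\beta/8 .$$
During the stretch,
$$|F(s^i_t)-F(s^0_t)|\le C\theta^{d_t}+C\varrho,$$
where $d_t$ is the distance from the current index to the block. The squares sum to at most $C(1+M\varrho^2)\le 2C$, whatever the actions. The rewards in a stretch are uninformative. By the chain rule, the KL divergence between $Q_i(0,0)$ and $Q_i(1,0)$ is at most $C/\sigma^2$. By (F2), their overlap is at least $\delta$ once $C_1$ is a large enough constant.

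*Hypothesis 2.* These kernels contain at most $(L+2)G+1$ observations and at most $L$ informative rewards. Each informative reward has degree one in $\Theta$. It contributes a factor at most $1+CLD_*$ to the norm, since $|b(D)-b(0)|\le CL|D|$. By (5), the product of all norms is at most
$$\exp\big(CLGD_*^2/\sigma^2+CL^2D_*\big)\le2 .$$

*Hypothesis 3.* The last kernel is Lipschitz with $\Lambda=C(n+G)(k+1/\sigma)$, which is polynomial in $n$. It is periodic in Model A. In Model B, only $|D|\le1/4$ occurs, and we extend it periodically by reflection.

Lemma 1 now shows that changing the sign of the cluster has a negligible effect. This completes the proof. ∎

### C. Proof of Theorem 2

Reflecting the indices exchanges the two gaits and preserves the law of the slips, so consider the expanding gait. For a left-infinite word $p=\cdots p_2p_1$ and $y\in\mathcal X$, put $y^p_0=y$ and $y_i^p=f_{p_i}(y^p_{i-1})$. Fix $\bar y\in\mathcal X$ and define
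$$\Gamma_p(y)=\sum_{i\ge1}\big[\varphi(y_i^p)-\varphi(\bar y_i^p)\big].$$
These functions are uniformly Lipschitz in $y$ and depend continuously on $p$. They satisfy
$$\Gamma_{pv}(y)=\varphi(f_vy)+\Gamma_p(f_vy)-\varphi(f_v\bar y)-\Gamma_p(f_v\bar y).$$
If $\Gamma_p$ does not depend on $p$, this is (2).

Otherwise, by continuity, there are words $b,b'$ of equal length with $\Gamma_{0^\infty b}\ne\Gamma_{0^\infty b'}$. Replacing $b$ by $b'$, with left context $p$ and gait value $y$ immediately to the right, produces the slip
$$S_p(y)=\sum_{i\ge1}\big[\varphi(y_i^{pb'})-\varphi(y_i^{pb})\big].$$
It is uniformly Lipschitz in $y$, and it is continuous in $p$ uniformly in $y$. The function $S=S_{0^\infty}$ differs from $\Gamma_{0^\infty b'}-\Gamma_{0^\infty b}$ by a constant. The latter vanishes at $\bar y$ but not identically, so $S$ is not constant. Since $\mathcal X$ is connected, there is $y_*$ with $\min S<S(y_*)<\max S$.

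We now make two slips nearly cancel. Let $a$ consist of the first $Q$ symbols of an address of $y_*$, and set
$$B=0^Q\,b\,a\,0^Q\,b',\qquad B'=0^Q\,b'\,a\,0^Q\,b .$$
Making the two replacements in turn gives
$$\Delta=S_{p'}(y')-S_{p''}(y).$$
Here $p'$ and $p''$ end in $0^Q$, the point $y'$ is within $C\lambda^Q$ of $y_*$, and $y$ is the gait value immediately to the right of the whole word. As $Q\to\infty$, this tends to $S(y_*)-S(y)$, uniformly in $y$ and in the left context.

Fix a large $Q$. For every left context, $\Delta$ is a $C$-Lipschitz function of $y$. By connectedness, its range contains an interval $[0,\varrho_0]$, with $\varrho_0>0$ independent of the context.

For $\varrho\le\varrho_0$, choose a point where $\Delta=3\varrho/4$. Prescribe the first $j$ symbols of its address, where $j$ is the least integer with $C\lambda^j\operatorname{diam}\mathcal X\le\varrho/4$. This forces $\Delta\in[\varrho/2,\varrho]$. Given the left context, it has probability $m^{-j}\ge c\varrho^\kappa$. Finally, $\kappa<2$ because $m\lambda^2<1$. So Assumption 2 holds.

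For the torus model, take $f_v(y)=(v+y)/2$ on $[0,1]$, so that $\kappa=1$. Suppose (2) holds. At the two fixed points, it shows that its constants are $\varphi(0)$ and $\varphi(1)$, which are equal. At $f_0(1)=f_1(0)$, it then gives $\Gamma(0)=\Gamma(1)$. This is (1). ∎

### D. Proof of Theorem 3

Under uniform actions, $u_1,u_2,\dots$ are independent, uniform, and independent of the gait. Let $f$ be bounded on $\mathbb T^2$, with Lipschitz constant at most $n^2$. Truncating $x_t$ to $O(\log n)$ binary digits changes $f(x_t,u_t)$ by at most $1/n$, and makes these terms $O(\log n)$-dependent. Hence
$$\mathrm{Var}\Big(\frac1{n'}\sum_tf(x_t,u_t)\Big)\le\frac{C\log n}n. \tag{6}$$

Suppose a proxy is unbiased given the states and actions, has second moment at most $V$, and uses the noise at no more than $J$ consecutive times. By (6), each coefficient has mean squared error at most $C(\log n+JV)/n$. The Fourier tail of a Lipschitz function has $L^2$ norm at most $C/K$. By Parseval's identity, the risk is at most
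$$C\Big(\frac1K+K\sqrt{\frac{\log n+JV}n}\Big). \tag{7}$$

*Proxy (a).* Complex Gaussian noise is rotation invariant, so $\mathbb E(z+\sigma Z)^j=z^j$. The proxy is therefore unbiased, with $V\le(CK)^{2K}$. For $K=\lfloor\sqrt{\log n}\rfloor$ we have $V=n^{o(1)}$, and (7) gives the claim.

*Proxy (b).* Except with probability $(2J+1)e^{-1/(200\sigma^2)}$, every gait noise in the window has modulus at most $1/10$. Each observed angle is then within $1/60$ of the truth. The two preimages are $1/2$ apart, so the backward recursion always chooses the right one, and $|\hat x_{t+i}-x_{t+i}|\le2^{i-2J}$.

On this event, the sum defining $\hat u_t$ equals $Je(u_t)(1+O(2^{-J}))$ plus a centered Gaussian of variance $O(J)$. Here we use that the heading noise is independent of the gait estimates. Take
$$J=\big\lceil\min\{\sqrt n,\ e^{1/(400\sigma^2)}\}\big\rceil .$$
Then $\mathbb E\big(|\hat x_t-x_t|+|\hat u_t-u_t|\big)\le CJ^{-1/2}$.

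Compared with using the true states, each coefficient changes by at most $CKJ^{-1/2}$ in $L^2(\mathbb P)$ or, more simply, all coefficients change by at most $CK$ times the average state error. The latter bound shows that the output changes by at most $CK^2J^{-1/2}$ in expected $L^2$ norm. Applying (7) to the true states, the risk is at most
$$C\Big(K^{-1}+K\sqrt{(\log n)/n}+K^2J^{-1/2}\Big).$$
The choice $K=\lceil J^{1/6}\rceil$ gives $CJ^{-1/6}$, as claimed.

*Proxy (c).* The change of coordinates $(x,u)\mapsto(x,v)$ preserves Lebesgue measure and keeps $r$ Lipschitz. The $v_t$ with $t\ge1$ are again independent, uniform, and independent of the gait.

Each summand defining $\hat v_0$ has conditional mean $e(v_0)\,e(\Gamma(x_t)-j_0x_t)$ and bounded variance. By (6), $\mathbb E|\hat v_0-v_0|\le C\sqrt{(\log n)/n}$. Using $\hat v_0$ in place of $v_0$ only translates the output in $v$, so it adds at most this order to the risk.

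With the true $v_0$, the proxy is unbiased because $\prod_ie(x_{t+i})^{\epsilon_i}=e(jx_t)$. It has $J\le1+\log_2K$ and $V\le3^J\le3K^2$. Taking $K=\lfloor n^{1/7}\rfloor$ in (7) gives $Cn^{-1/7}$. ∎
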